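# Will it Collect? The Price of Composing Value Functions over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can tackle a long task by reusing a composed value function, for example collecting every object in a game by always heading for the nearest one. How far any rule could improve on this has been unclear. We show that in a grid-world with $n$ objects and a library of $c$ optimal value functions, the best achievable ratio between the length of the agent's path and that of the shortest path is $\Theta(\log n/\log(c\log n))$. The lower bound holds on a grid without walls, against agents with unlimited memory, randomness and computation. A constant ratio takes $n^{\Omega(1)}$ value functions if the library is drawn at random, and $\Omega(n)$ if it is fixed in advance.

## 1. Introduction

A long-lived agent meets far more tasks than it can learn separately, so it must assemble most of its behaviour from skills it already has. Building on Todorov (2009), van Niekerk et al. (2018) prove that this can be done exactly for unions of goals: under deterministic dynamics, the maximum of a set of optimal $Q$-functions is optimal for reaching any one of the goals. Exact composition has since been extended to Boolean combinations (Nangue Tasse et al., 2020; Terrés-Caballero & van Hoof, 2026).

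Van Niekerk et al. also propose a *temporal* use of their result. They compose three tasks of the form "collect an object of this colour" and let the episode continue, so that the agent gathers *all* the objects. This is the nearest-neighbour heuristic for the travelling salesman problem. With $n$ objects it can lose a factor $\Theta(\log n)$, even on a grid (Rosenkrantz et al., 1977; Hougardy & Wilde, 2015). However, an agent need not be greedy. It could remember the values it has seen, move around to triangulate objects, and plan a tour. We ask how much of the loss is caused by the library itself.

Related work leaves this open. Zahavy et al. (2020) prove impossibility results for policies that see one value function per object, but these depend on discounting and on an unknown map. Without discounting, one value function per object makes collection an instance of online graph exploration. There the ratio was recently reduced to $O(\log n/\log\log n)$ (Klimm, 2026; Baligacs, 2026) and then to a constant (Baligacs et al., 2026). Those algorithms see every edge at a visited vertex, whereas the value function of a colour reports only the nearest object of that colour. For a similar sensor in the Euclidean plane, Gila et al. (2025) obtain the nearest-neighbour ratio $O(\log n)$. We know of no earlier unbounded lower bound on the path-length ratio of composition rules with memory.

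We settle the question up to constant factors for every library size. With $1\le c\le n$ value functions on an open $n^2\times n^2$ grid, the optimal ratio is

$$\Theta\!\left(\frac{\log n}{\log(c\log n)}\right).$$

Thus for three colours, or for polylogarithmically many, greedy composition can be improved by a factor of order $\log\log n$ and no more. We give the two rules that attain the bound in Section 3 and prove the lower bound in Section 4. Section 5 shows that the library must be random to attain it at all sizes.

## 2. Background

We consider the game of van Niekerk et al. (2018) with $n\ge4$ objects, labelled by $[n]=\{1,\dots,n\}$. The agent moves deterministically between adjacent cells of a finite connected map, and $d$ denotes shortest-path distance. On an *open* grid, which has no interior walls, $d$ is the $\ell_1$ distance. A *layout* assigns distinct cells to the agent and the objects. An object is collected when the agent enters its cell, and every step has the same cost. Logarithms are in base 2.

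A *task* is a set $S\subseteq[n]$, and is completed by collecting any object of $S$. Colours, shapes, and their unions and intersections are all tasks. In standard reinforcement learning, the optimal value $Q^*_S(s,a)$ is a fixed, strictly decreasing function of

$$\varphi_S(y)=\min\{d(y,p): p\in S \text{ is uncollected}\},$$

where $y$ is the cell to which action $a$ leads and $\min\emptyset=\infty$. We call $\varphi_S(y)$ the *reading* of $S$ at $y$. Observing $Q_S^*(s,\cdot)$ amounts to observing the readings at the agent's cell and its neighbours.

### 2.1. Temporal Composition

The composite task is to collect all the objects. Let $T$ be the number of steps that the agent takes, and let $\mathrm{OPT}$ be the least possible number for the same layout.

**Definition 1.** A *composition rule* for a library of tasks chooses each action from the history of the agent's positions, the library's $Q$-values at the visited states, and the labels of the collected objects. It knows the map and the library. An *agent of size $c$* chooses, possibly at random, a library of at most $c$ tasks and a rule for it. Its *ratio* is the maximum over layouts of $\mathbb E[T]/\mathrm{OPT}$.

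The rule learns about uncollected objects only through the value functions. This is what distinguishes composition from solving the new task directly. Forming maxima of library functions adds no information, since $\varphi_{S\cup S'}=\min(\varphi_S,\varphi_{S'})$.

Two conventions simplify our algorithms. First, an object is *pending* until the algorithm explicitly *retires* it, which it does only while standing on its cell. An object collected in passing remains pending. The agent remembers its cell and label, so it can compute readings with respect to the pending objects, and our algorithms use these readings.

Second, let $V$ consist of the starting cell and the cells of the objects. To *tour* a known set $C\subseteq V$ is to walk around a minimum spanning tree of $(C,d)$, returning to the first point. An optimal path can be shortcut to a path spanning $C$, so a tour takes at most $2\,\mathrm{OPT}$ steps.

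## 3. Composition with Memory

In this section, we describe two rules that improve on greedy composition.

### 3.1. One Value Function

The first rule uses only the task $[n]$, whose $Q$-function is the maximum of those of the colours. It adapts the hierarchical depth-first search of Megow et al. (2012) to our weaker sensor, and attains the rate that Klimm (2026) and Baligacs (2026) obtain for graph exploration.

Fix an integer $k\ge2$. The agent runs Algorithm 1 from its starting cell, with $i$ so large that $k^i$ exceeds the diameter of the map. The starting cell counts as pending until it is retired.

**Algorithm 1.** Clear$(i,x)$

1. If $i=0$, retire $x$ and return.
2. Run Clear$(i-1,x)$, and let $C$ be the set of points that it retires.
3. Tour $C$ from $x$. On first reaching each $y\in C$, repeat the following while $\varphi_{[n]}(y)<k^i$: follow the readings to a nearest pending object $z$, run Clear$(i,z)$, and walk back to $y$.

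**Theorem 1.** *On any map, Algorithm 1 collects all objects in at most $(2k+2\log_k n+6)\,\mathrm{OPT}$ steps. With $k=\lceil\sqrt{\log n}\,\rceil$, its ratio is $O(\log n/\log\log n)$.*

*Proof.* Join two points of $V$ when their distance is less than $k^i$, and call the connected components *$i$-components*. We claim that if the retired points form a union of $i$-components and $x$ is pending, then Clear$(i,x)$ retires exactly the $i$-component of $x$ and ends at $x$.

This holds for $i=0$. For $i\ge1$, induction shows that step 2 of each level-$i$ call retires one new $(i-1)$-component. The level-$i$ calls therefore perform a depth-first search of the $(i-1)$-components, with two components adjacent when their distance is less than $k^i$. This proves the claim.

Let $F$ be a minimum spanning tree of $V$. It has $n$ edges and length at most $\mathrm{OPT}$. Let $I$ be the least level at which $V$ is connected. Then $k^{I-1}\le\mathrm{OPT}$, and the episode ends within the first call at level $I$.

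By Kruskal's algorithm, the number of trips from $y$ to $z$ at level $i$ is the number of edges of $F$ with length in $[k^{i-1},k^i)$. Each round trip takes fewer than $2k^i$ steps, so all the trips take at most $2k\,\mathrm{OPT}$ steps.

The edges of $F$ shorter than $k^{i-1}$ form minimum spanning trees of the $(i-1)$-components. Hence the tours at level $i$ take at most $2\min(\mathrm{OPT},nk^{i-1})$ steps. The levels with $nk^{i-1}\le\mathrm{OPT}$ contribute at most $4\,\mathrm{OPT}$ in total, and there are at most $\log_k n+1$ other levels $i\le I$. ∎

### 3.2. A Random Library

With a larger library, the agent can use random tasks to see objects that lie behind nearer ones.

**Theorem 2.** *There is an absolute constant $K$ with the following property. On the open $N\times N$ grid, for each odd $k\ge K\log N$, some agent of size $k^9$ has ratio $O(1+\log N/\log k)$.*

We first need to turn readings into positions. In Scan$(x,R)$, the agent walks horizontally up to distance $R$ on each side of $x$ and returns, taking at most $4R$ steps. Suppose that $\varphi_S(y)$ is finite at a visited cell $y$, and that no horizontal neighbour has a smaller reading. Then every nearest pending object of $S$ lies in the column of $y$, and the readings at $y$ and its vertical neighbours give the position of one of them. We say that the scan *locates* this object.

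**Lemma 1.** *If $p\in S$ is pending, $d(x,p)\le R$, and no other pending object of $S$ is within $2R+1$ of $p$, then Scan$(x,R)$ locates $p$.*

*Proof.* The scan visits a cell $y$ in the column of $p$, and $d(y,p)\le R$. The other pending objects of $S$ are farther than $R+1$ from $y$. So $p$ is the unique nearest one, and a horizontal step does not decrease the reading. ∎

For each $i\ge0$, tile $\mathbb Z^2$ by square *boxes of level $i$* and side $k^i$, one of which is centred on the starting cell. Since $k$ is odd, each box of level $i\ge1$ is the union of $k^2$ *children* of level $i-1$. The central box of level $D=\lceil\log_k 2N\rceil$ covers the grid, and we use no higher levels. Initially, exactly the boxes containing the starting cell are marked as *opened*.

The agent runs Algorithm 2 for $M=\lfloor2\log_k n\rfloor+1$ rounds and then collects any remaining objects greedily. Each round uses only its own tasks. For each $l=1,\dots,\lceil\log n\rceil+1$ it has $k^6$ independent tasks, each containing every object independently with probability $2^{-l}$. Sampling at all such rates to isolate an element is a standard device (Valiant & Vazirani, 1986). We also include the task $[n]$.

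Since $n<N^2$, taking $K$ large makes each of $M$, $D$ and $\lceil\log n\rceil+1$ at most $k$. The library then has at most $k^8+1\le k^9$ tasks.

**Algorithm 2.** One round

1. Let $X$ consist of the starting cell and the retired objects. Tour $X$, recording the readings at its points.
2. Call a pair $(x,S)$ with $x\in X$ *certified* if $\rho=\varphi_S(x)$ is finite and $\varphi_S(x')\ge\rho$ for all $x'\in X$ within $2\rho$ of $x$. Its *scale* is the power of two $R$ with $R/2<\rho\le R$. Among the points with a certified pair of scale $R$, choose a maximal set $Y_R$ whose pairwise distances exceed $4R$. Tour $X$ again, running Scan$(y,5R)$ for every $R$ and every $y\in Y_R$.
3. In each maximal unopened box $W$ containing an object located in step 2, choose one such object $x$. Tour the chosen objects and the starting cell, running Open$(W,x)$ on first reaching each $x$.

**Algorithm 3.** Open$(W,x)$, for a box $W$ of level $i$

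1. Mark $W$ as opened. If $i=0$, retire $x$ and return.
2. Run Scan$(x,2k^i)$. In each child $W'$ containing $x$ or a located object, choose one such object $x'$, taking $x$ itself in its own child.
3. Tour the chosen objects from $x$, running Open$(W',x')$ on first reaching each $x'$.

Ancestors of opened boxes are always opened, and an unopened box contains no retired object. At the start of a round, every opened box contains a point of $X$.

**Lemma 2.** *The $M$ rounds take $O((M+D)\,\mathrm{OPT})$ steps.*

*Proof.* The three tours in Algorithm 2 take at most $6\,\mathrm{OPT}$ steps per round. To bound its scans, give each $y\in Y_R$ a *witness*: a nearest pending object $p$ of a task certified at $y$ with scale $R$. Write $\rho=d(y,p)$. A point of $X$ closer to $p$ would be within $2\rho$ of $y$ and have a smaller reading. Hence $d(p,X)=\rho\in(R/2,R]$.

Two witnesses of scale $R$ are more than $2R$ apart. Witnesses of scales $R$ and $R'\le R/4$ are more than $R/2-R'\ge R/4$ apart. Split the witnesses by the parity of $\log R$. Within each class, a witness of scale $R$ is more than $R/4$ from the other witnesses and from the starting cell. An optimal path visits them all, so $\sum_R R|Y_R|\le8\,\mathrm{OPT}$. These scans therefore take $O(\mathrm{OPT})$ steps per round.

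Now consider all the calls to Open at a level $i\ge1$, over all rounds. Their boxes are distinct, and each contains an object but not the starting cell. If there is any such call, then $\mathrm{OPT}\ge k^i/2$. A path of length at most $k^i$ meets at most four boxes of level $i$, so there are $O(\mathrm{OPT}/k^i)$ calls.

Let $\mathrm{OPT}_W$ count the steps of a fixed optimal path inside such a box $W$. These steps and the perimeter of $W$ form a connected subgraph of $\mathbb Z^2$ containing all objects in $W$. The scan and tour of Open$(W,x)$ thus take $O(k^i+\mathrm{OPT}_W)$ steps. Summing over $W$ gives $O(\mathrm{OPT})$ for each of the $D$ levels. ∎

**Lemma 3.** *With probability at least $1-1/n$, no object is pending after $M$ rounds.*

*Proof.* Condition on the set $P$ of objects pending at the start of a round. The tasks of that round are independent of $P$. For a box $W$ of level $i\ge1$, let $W^+$ be the set of cells within $50k^i$ of $W$. Call a child $W'$ *heavy* if it meets $P$ and

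$$|P\cap W'|\ge k^{-4}|P\cap W^+|.$$

A cell lies in $W^+$ for at most $101^2$ boxes $W$ of each level. So, for large $K$, the number of objects of $P$ that lie in some non-heavy box below level $D$ is at most

$$D\cdot k^2\cdot k^{-4}\cdot101^2|P|\le|P|/\sqrt k. \tag{1}$$

Say that a task $S$ *isolates* $W'$ if $S\cap P\cap W^+$ is a single object, lying in $W'$. Let $W'$ be heavy, put $\mu=|P\cap W^+|$, and choose $l$ with $2\mu\le2^l<4\mu$. A task of rate $2^{-l}$ isolates $W'$ with probability

$$|P\cap W'|\,2^{-l}(1-2^{-l})^{\mu-1}\ge\frac1{8k^4}.$$

There are at most $nD$ heavy boxes in a round. Therefore, except with probability $MnDe^{-k^2/8}\le1/n$, every heavy box in every round is isolated by a task of that round. Assume that this happens. We show that the round retires each $q\in P$ whose boxes below level $D$ are all heavy.

Let $W'$ be the largest unopened box containing $q$ at the start of the round. Let $W$ be its parent, of level $i$, and let $S$ isolate the object $p\in W'$. Let $x$ be a point of $X$ nearest to $p$. Since $W$ is opened, $\rho=d(x,p)\le2k^i$.

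All other pending objects of $S$ are farther than $50k^i$ from $p$. So $\varphi_S(x')=d(x',p)\ge\rho$ for every $x'\in X$ within $2\rho$ of $x$, and $(x,S)$ is certified with scale $R<4k^i$. By maximality, some $y\in Y_R$ is within $4R$ of $x$, and hence within $5R$ of $p$. Lemma 1 shows that $p$ is located, so $W'$ is opened.

Next suppose that Open is called in this round on a box $W\ni q$ of level $i\ge1$. No object of $W$ has yet been retired. The object isolated in the child containing $q$ is therefore still pending, and Lemma 1 shows that Scan$(x,2k^i)$ locates it. So that child is opened too, and by induction $q$ is retired.

By (1), at most $nk^{-M/2}<1$ objects are pending after $M$ rounds. ∎

*Proof of Theorem 2.* The greedy phase takes at most $n\,\mathrm{OPT}$ steps, and by Lemma 3 it is needed with probability at most $1/n$. Lemma 2 bounds the remaining steps, and $M+D=O(1+\log N/\log k)$. ∎

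## 4. Limits of Compositionality

We now show that neither rule can be improved by more than a constant factor.

**Theorem 3 (Lower Bound).** *Let $1\le c\le n$. On the open $n^2\times n^2$ grid, every agent of size $c$ has ratio $\Omega(\log n/\log(c\log n))$. This remains true if the rule also sees the library's $Q$-values at every state reachable from the current one in fewer than $n$ steps.*

We place clusters of objects at random in $b$ parallel layers of length $L$. An agent that knows the layout collects them all in $O(L)$ steps. A composition rule must search each layer, and we show that the searches of different layers cannot share their steps. Layers at geometrically growing scales appear in the lower bound of Alon & Azar (1993) for online Steiner trees. There the adversary decides the order in which points are revealed, whereas here the agent's own movement decides it.

### 4.1. The Layouts

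Start the agent at the centre of the grid. Describe a cell by the sum $u$ and the difference $v$ of its two coordinates relative to the start. Cells are then integer pairs $(u,v)$ of equal parity, and

$$d=\max(|\Delta u|,|\Delta v|).$$

Given integers $b\ge1$ and $\Gamma\ge2$, set

$$w=4n,\qquad h_j=64\,w\,\Gamma^{j-1},\qquad L=b\,h_b.$$

For $1\le j\le b$, *layer $j$* consists of the *candidates* $(ih_j,h_j)$ with $0\le i<L/h_j$. Divide it into $\Gamma^{b-j}$ *blocks* of $b$ consecutive candidates.

Partition $[n]$ into non-empty sets $O_B$, one for each block $B$. Independently for each block, choose a *site* $Z_B$ uniformly among its candidates. Place the objects of $O_B$, in order of label, at $Z_B,\ Z_B+(2,0),\ Z_B+(4,0),\dots$. They lie within $2n$ of $Z_B$ and within $L$ of the start.

One way to collect everything is to walk from $u=0$ to $u=L$ with $v\in\{0,1\}$, making a detour of at most $2h_j+4n\le3h_j$ steps for each block of layer $j$. Hence

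$$\mathrm{OPT}\le L+\sum_{j=1}^b3h_j\Gamma^{b-j}=4L. \tag{2}$$

A task *meets* $B$ if it intersects $O_B$, and its *pattern* is the set of blocks that it meets. A block is *good* if every library task that meets it also meets every block in every lower layer.

**Lemma 4.** *Fix the partition, and fix a library that contains $[n]$ and has at most $\gamma$ distinct patterns. Suppose that $\Gamma\ge128\gamma b^2$, and let $g_j$ be the fraction of good blocks in layer $j$. Then every deterministic rule, even with the lookahead of Theorem 3, satisfies*

$$\mathbb E[T]\ge\frac L{74}\sum_{j=1}^b g_j,$$

*where the expectation is over the sites.*

*Proof.* We may assume that the rule finishes for every choice of sites. Let $x_t$ be its position at time $t$. A block $B$, or its site, is *active* at time $t$ if $d(x_{t'},Z_B)>w$ for all $t'\le t$. The objects of an active block are uncollected and cannot be collected during the lookahead. In particular, $t<T$ whenever some block is active.

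**Step 1: hidden candidates.** Let $z$ be a candidate of a block $B$ in layer $j$, and let $S$ be a library task meeting $B$. We say that $z$ is *$S$-hidden* at time $t$ if $S$ meets an active block $B'\ne B$ such that

- **(H1)** $d(x_t,Z_{B'})\le d(x_t,z)-2w$, or
- **(H2)** $B'$ is in layer $j$ and $|u(Z_{B'})-u(x_t)|\le d(x_t,z)-2w$.

Otherwise $z$ is *$S$-visible*. It is *visible* if it is $S$-visible for some library task $S$ meeting $B$.

Either condition implies

$$d(x_t,z)\ge2w\qquad\text{and}\qquad d(x_t,Z_{B'})\le d(x_t,z). \tag{3}$$

Either condition also implies that a cluster at $z$ has no effect on the values of $S$ seen at time $t$. To check this, let $y$ be within $n$ of $x_t$, let $o$ be an object of that cluster, and let $o'\in O_{B'}$. Under (H1),

$$d(y,o')\le d(x_t,Z_{B'})+w\le d(x_t,z)-w\le d(y,o).$$

Under (H2), the same calculation gives $|u(y)-u(o')|\le d(y,o)$. Since $v(o')=v(o)$, we again have $d(y,o')\le d(y,o)$.

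**Step 2: half of each block must be searched.** Fix a block $B$ in layer $j$ and the sites of all the other blocks. Consider the *auxiliary run* of the rule, in which $O_B$ is absent from the grid. For $z\in B$, let $t(z)$ be the first time at which $z$ is visible in this run, and let $\rho(z)=d(x_{t(z)},z)$.

Suppose that $Z_B=z$. By Step 1 and induction on time, the real and auxiliary runs have the same observations before time $t(z)$, and so the same positions up to and including time $t(z)$. Moreover, $B$ is active at all these times: the agent's distance from $z$ starts at $h_j$ or more, is at least $2w$ before time $t(z)$, and changes by at most one per step. Since the real run finishes, $t(z)$ is finite.

Order the candidates of $B$ lexicographically by $(t(z),\rho(z))$, breaking ties by position. Call $z$ *searched* if it does not come after $Z_B$. The order does not depend on $Z_B$, so

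$$\mathbb E[\text{number of searched candidates in }B]=(b+1)/2. \tag{4}$$

Let $z$ be searched, and write $t=t(z)$ and $\rho=\rho(z)$. At time $t$ of the real run, $B$ is active and $z$ is $S$-visible for some $S$ meeting $B$. We claim that

$$d(x_t,Z_B)\ge\rho-2w\qquad\text{and}\qquad\rho\ge h_j/4\ge16w. \tag{5}$$

If $t=t(Z_B)$, the first inequality follows from the ordering. Otherwise $Z_B$ is $S$-hidden at time $t$ by some block $B'$. Since (H1) fails for $z$, (3) gives $d(x_t,Z_B)\ge d(x_t,Z_{B'})>\rho-2w$.

For the second inequality, suppose that the agent is within $h_j/4$ of $z$. Sites of other layers are then at distance at least $h_j/4$ from the agent, and sites of other blocks in layer $j$ are at $u$-distance at least $3h_j/4$. So $z$ is $[n]$-visible. The agent starts at distance at least $h_j$ from $z$, so $z$ is visible no later than the first time that this distance equals $h_j/4$. This proves (5).

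The rest of the proof concerns only the real run. For layer $j$, put $H=h_{j+1}/16$. Call a searched candidate *near* if $\rho(z)\le H$, and *far* otherwise.

**Step 3: near candidates.** Say that a time has *type $j$* if

- no active site below layer $j$ is at distance less than $h_j/8$ from the agent, and
- some active site of layer $j$ is at distance less than $h_{j+1}/8$.

The second condition rules out every type above $j$, so each time has at most one type. If $T_j$ counts the times of type $j$, then $\sum_jT_j\le T$.

Let $z$ be a near candidate in a good block $B$ of layer $j$, with $t$, $\rho$ and $S$ as in Step 2. We show that every integer time in $I(z)=[t,t+\rho/4]$ has type $j$. During this interval, (5) shows that the distance from the agent to $Z_B$ is at least $3\rho/4-2w>w$, so $B$ stays active. That distance is also at most

$$5\rho/4+bh_j\le\tfrac5{64}h_{j+1}+\tfrac1{128}h_{j+1}<h_{j+1}/8.$$

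Since $B$ is good, $S$ meets every lower block. The failure of (H1) puts every lower active site farther than $\rho-2w$ from $x_t$. Throughout $I(z)$, its distance from the agent therefore exceeds $3\rho/4-2w\ge\rho/2\ge h_j/8$, as required.

Go through these candidates in decreasing order of $\rho$, keeping $z$ if $I(z)$ is disjoint from the intervals already kept. The kept candidates $z_1,z_2,\dots$ satisfy $\sum_i\rho(z_i)\le4T_j$.

Every interval $I(z)$ meets some $I(z_i)$ with $\rho(z_i)\ge\rho(z)$. Then $|t(z)-t(z_i)|\le\rho(z_i)/4$, and so $d(z,z_i)\le9\rho(z_i)/4$. By (5), the number of candidates of layer $j$ this close to $z_i$ is at most $9\rho(z_i)/(2h_j)+1\le9\rho(z_i)/h_j$. Hence

$$\#\{\text{near candidates in good blocks of layer }j\}\le36\,T_j/h_j. \tag{6}$$

**Step 4: far candidates.** Fix a library task $S$. Consider the far candidates $z$ of layer $j$ whose blocks meet $S$ and which are $S$-visible at time $t(z)$. Let $t$ be the earliest of their times, attained in a block $B$. Call a block of layer $j$ *relevant* if it meets $S$ and is active at time $t$.

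Since (H2) fails, every relevant site other than $Z_B$ is at $u$-distance more than $H-2w$ from $x_t$. By (5), also $d(x_t,Z_B)>H-2w$. As $H\ge512w$, all relevant blocks stay active during the window $[t,t+H/2]$. In this window the agent's $u$-coordinate stays in

$$J=[u(x_t)-H/2,\ u(x_t)+H/2],$$

which contains the $u$-coordinate of no relevant site except possibly $Z_B$.

Let $Z'$ be the first relevant site to the right of $J$, if there is one. Every candidate $z$ in a block farther to the right has $u(z)\ge u(Z')+h_j$, so (H2) makes it $S$-hidden throughout the window. The same holds on the left. Thus the candidates under consideration whose times fall in the window lie in at most three blocks, and there are at most $3b$ of them.

Repeat this argument from the earliest remaining time. The windows are disjoint and end before $T$, so there are at most $2T/H$ of them. Since $S$-visibility depends only on the pattern of $S$, summing over patterns gives

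$$\#\{\text{far candidates in layer }j\}\le\frac{6\gamma bT}{H}=\frac{96\gamma bT}{\Gamma h_j}\le\frac{T}{bh_j}. \tag{7}$$

**Step 5: summing over layers.** Layer $j$ has $g_jL/(bh_j)$ good blocks. Combining (4), (6) and (7) and multiplying by $h_j$, we obtain

$$g_jL/2\le36\,\mathbb E[T_j]+\mathbb E[T]/b.$$

Summing over $j$ gives $\frac L2\sum_jg_j\le37\,\mathbb E[T]$. ∎

### 4.2. Hiding Objects from an Unknown Library

It remains to make many blocks good without knowing the library. We do this by making the lower clusters much larger. A task is then either too small to be likely to meet a given cluster, or large enough to meet all the clusters below it.

*Proof of Theorem 3.* Add $[n]$ to the library, which can only help the agent. Set

$$\gamma=c+1,\qquad\Gamma=128\gamma\lceil\log n\rceil^2,\qquad b=\left\lfloor\frac{\log n}{2\log\Gamma}\right\rfloor.$$

Then $\log\Gamma=O(\log(c\log n))$. Every ratio is at least 1, so we may assume that $b\ge1$. We have $\Gamma\ge128\gamma b^2$ and $L=256nb\Gamma^{b-1}\le n^{3/2}$, so the layouts fit in the grid.

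Give each block of layer $j$ exactly $\mu_j=\Gamma^{b-j}$ objects. This uses $\sum_j\Gamma^{2(b-j)}\le n$ objects, and we add the remainder to one block of layer 1. Choose the partition uniformly among those with these sizes.

Condition on the agent's random choices, which fixes a library and a deterministic rule. Blocks of layer 1 are always good. Let $B$ be in layer $j\ge2$, and call a task $S$ *small* if $|S|<n/(4\gamma\mu_j)$. A small task meets $B$ with probability at most $\mu_j|S|/n<1/(4\gamma)$. Any other task misses a given lower block with probability at most

$$(1-|S|/n)^{\Gamma\mu_j}\le e^{-\Gamma/(4\gamma)}\le\frac1{4\gamma n}.$$

There are at most $\gamma$ tasks and at most $n$ blocks, so $B$ is good with probability at least $1/2$.

Lemma 4 now gives $\mathbb E[T]\ge bL/148$, averaged over the layout and the agent's choices. Some fixed layout therefore has expected cost at least $bL/148$. By (2), the ratio is at least $b/592$. ∎

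**Corollary 1 (Optimal Temporal Composition).** *For $1\le c\le n$, the optimal ratio of an agent of size $c$ on the open $n^2\times n^2$ grid is $\Theta(\log n/\log(c\log n))$.*

*Proof.* The lower bound is Theorem 3. Let $k$ be the largest odd integer with $k^9\le c$. If $k\ge2K\log n$, then $\log k=\Theta(\log(c\log n))$ and Theorem 2 applies. Otherwise $\log(c\log n)=\Theta(\log\log n)$ and Theorem 1 applies. ∎

Corollary 1 gives a trade-off between the number of skills learned and the quality of their composition over time. Growing the library from one value function to $(\log n)^{O(1)}$ gains only a constant factor, while $n^\varepsilon$ value functions give ratio $\Theta(1/\varepsilon)$ for fixed $\varepsilon\in(0,1]$ and large $n$.

## 5. Fixed Libraries

The colour and shape libraries of the original game are not random. For such a library the worst layout may depend on the tasks, and many more value functions are needed.

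**Theorem 4.** *Let $1\le c\le n/4$. On the open $n^2\times n^2$ grid, every randomised rule for a fixed library of $c$ tasks has ratio*

$$\Omega\!\left(\frac{\log(n/c)}{\log\log(n/c)}\right).$$

*Conversely, for every $c\le n$, some fixed library of $c$ tasks has a deterministic rule with ratio at most $6\lceil n/c\rceil$.*

*Proof.* Add $[n]$ to the library and discard empty tasks. Put $m=\lceil n/(c+1)\rceil$. We first find $m$ disjoint non-empty groups of objects that all intersect exactly the same tasks. This is a theorem of Lindström (1972), whose short proof we recall.

Map each object to the uniform distribution on the tasks containing it. This gives $n\ge(m-1)(c+1)+1$ points in an affine space of dimension at most $c$. Tverberg's theorem (1966) states that such points can be split into $m$ parts whose convex hulls have a common point. Express that point as a convex combination of each part, and keep the objects with positive coefficients. The tasks intersecting each resulting group are exactly those in the support of the common point.

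Let $b$ be the largest integer with $(256b^2)^b\le m$, and let $\Gamma=256b^2$. We may assume that $n/c$ is large, so that $b\ge3$ and $b=\Theta(\log(n/c)/\log\log(n/c))$. Then $L=n\Gamma^b/b\le n^2/3$, so the layouts fit in the grid.

There are at most $\Gamma^b\le m$ blocks. Assign a different group to each, and add all unused objects to one block $B_0$ of layer 1. Every task now meets either all blocks or only $B_0$. So there are at most two patterns and every block is good. Lemma 4, averaged over the rule's random choices, and (2) give ratio at least $b/296$.

For the converse, split the objects into $c$ colours of size at most $\lceil n/c\rceil$. Let $R\le\mathrm{OPT}$ be the largest finite reading at the starting cell $x_0$. For each colour with a pending object, horizontal steps that decrease its reading reach a local minimum within $R$ steps. Hence Scan$(x_0,R)$ locates a pending object of every such colour. Scanning, and then touring and retiring these objects, takes at most $6\,\mathrm{OPT}$ steps. After $\lceil n/c\rceil$ repetitions, no object is pending. ∎

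**Corollary 2.** *As $n\to\infty$, a bounded ratio is achievable with a fixed library if and only if $c=\Omega(n)$. It is achievable with a random library if and only if $c=n^{\Omega(1)}$.*

*Proof.* Combine Theorem 4 and Corollary 1. ∎

## 6. Conclusion

We determined, up to constant factors, how well optimal value functions can be composed over time to collect every object in an open grid-world. Unions of tasks compose exactly in this domain, yet a small library forces a loss of order $\log n/\log\log n$ on the temporal task, however it is used. Random libraries reduce the loss to $\Theta(\log n/\log(c\log n))$, while fixed libraries need linear size to make it bounded.

The bounds are asymptotic and worst-case, and we have not optimised their constants. They concern unregularised tasks that reward all their target objects equally. Whether unequal rewards or entropy-regularised values permit smaller libraries remains open.
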